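# A one-bit limit on cancelling unstable zeros of generic regression systems under quantized observations with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper studies adaptive tracking for finite-order stochastic regression systems with Gaussian noise and fixed multi-threshold quantized observations, without the minimum phase condition. Inputs are unrestricted, so a controller may cancel unstable zeros with exponentially growing inputs. We prove that, for every controller and almost every parameter, the moduli of the cancelled zeros have product less than 2, however many thresholds the sensor has. Conversely, near a generic nominal plant, one threshold suffices to cancel any conjugation-closed set of unstable zeros with product less than 2. For generic plants and bounded white references without preview, this gives the best reference-independent lower bound on the relative local minimax tracking error. It equals $1-M_*^2/M^2$, where $M$ is the product over all unstable zeros and $M_*$ is the largest such product below 2. For uniform references of large amplitude and $1<M<2$, the relative error has order $(\log M)^3$, whereas bounded inputs give order $\log M$.

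## 1 Introduction

Many sensors report only the interval in which an output lies, and an adaptive controller must learn the plant from these reports. Zhao, Guo and Zhang [1] achieved asymptotically optimal tracking of periodic references with a binary sensor. Kong and Wang [2] treated non-periodic references for second-order regression systems with several thresholds. Zhang and Guo [3] covered stable linear systems of any order with bounded references. Both [2] and [3] assume minimum phase, and [2] remarks that this is necessary for adaptive tracking.

The index in [2], however, does not charge for the input. With known parameters, the inverse control law of [2] is optimal wherever the zero lies. If the zero is unstable, the input grows exponentially and the index does not notice. Any obstruction must therefore come from learning, because the zero has to be estimated as fast as the input grows. This suggests a question: *which unstable zeros can be cancelled through a fixed quantizer, and at what cost?*

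Two existing theories are close to this question.

- Tracking limitations caused by unstable zeros are classical [4, 5]. They assume internal stability, which excludes cancellation. In our setting they correspond to the relative error $1-M^{-2}$, where $M$ is the product of the moduli of the unstable zeros.
- Data-rate theorems concern unstable poles [6]. An adaptive quantizer with $m+1$ levels stabilizes a scalar pole of modulus less than $m+1$ [7]. Li et al. [8] give directed-information conditions for a prescribed sensor and a known plant. By analogy, one might expect additional thresholds to enlarge the set of zeros that can be cancelled.

We show that additional thresholds do not enlarge this set, and that the classical tracking bound can nevertheless be beaten. All results assume Gaussian noise and generic parameters. The contributions are the following.

i) *Model and problem.* The order and the number of thresholds are arbitrary, and inputs are unrestricted. Performance is measured by a local minimax index, which is the cost of an arbitrarily small parameter uncertainty.

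ii) *Method.* The converse uses the Gaussian Bayesian embedding familiar from [9]. Its new step shows that, if the cancelled modes expand volume by more than a factor 2 per step, the interior symbols of the quantizer become too rare to carry a positive information rate. The controller combines exponentially growing internal signals, the Steiner-potential bisection of Liu, Paes Leme and Schneider [10], and zooming in the manner of [7, 11].

iii) *Results.* Cancelled zeros have product less than 2 (Theorem 1). Every conjugation-closed set of unstable zeros with product less than 2 can be cancelled if the parameter lies in a small known ball (Theorem 2). For white references without preview, these results give a subset-product lower bound whose constant is sharp over the class of references (Theorem 3). They also give a cubic law for large uniform references when $1<M<2$ (Theorem 4).

The constructed controller is not internally stable. Its purpose is to show that the limits are sharp.

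Section 2 states the problem, and Section 3 describes the controller. Section 4 contains the results and proofs. Section 5 gives examples, and Section 6 concludes.

**Notations.** The symbol $z$ denotes both the backward shift and the variable of generating functions. Signals vanish at times $k\le0$ unless stated otherwise. For a filter $G$, $\|G\|_1$ and $\|G\|_2$ are norms of its coefficient sequence. A sequence $f$ is *tame* if $\limsup_k|f(k)|^{1/k}\le1$, that is, if its generating function is analytic in the unit disc. For $0<\rho<1$, put

$$\langle f,g\rangle_\rho=(1-\rho^2)\sum_{k\ge1}\rho^{2k}f(k)g(k),\qquad \|f\|_\rho^2=\langle f,f\rangle_\rho .$$

## 2 Problem formulation

Let $n\ge2$ and $m\ge1$. The system is

$$y(k)=\phi^\top(k)\theta+w(k),\qquad \phi(k)=[u(k),\dots,u(k-n+1)]^\top. \tag{1}$$

The sensor has fixed thresholds $-\infty=C_0<C_1<\dots<C_m<C_{m+1}=\infty$ and reports

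$$S(k)=p\quad\text{when}\quad C_p<y(k)\le C_{p+1}. \tag{2}$$

The symbols $1,\dots,m-1$ are called *interior*. The model of [2] has $n=2$.

Write $r(k)$ for the reference. A *controller* chooses $u(k)$ as a measurable function of $S(1),\dots,S(k-1)$ and $r(1),\dots,r(k)$. This is the information used by the control law in [2]. In particular, there is no preview of the reference.

Factor

$$Q(z)=\sum_{i=1}^n\theta(i)z^{i-1}=\theta(1)\prod_\lambda(1-\lambda z).$$

The numbers $\lambda$ are the *zeros* of the plant. Let $\mathcal U$ be the set of those with $|\lambda|>1$. For $A\subseteq\mathcal U$, put

$$M_A=\prod_{\lambda\in A}|\lambda|,\qquad Q_A(z)=\frac{Q(z)}{\prod_{\lambda\in A}(1-\lambda z)}.$$

Call $A$ *admissible* if it is closed under conjugation and $M_A<2$. The empty set is admissible, with $M_\emptyset=1$. Define

$$M=M_{\mathcal U},\qquad M_*=\max_{A\text{ admissible}}M_A,\qquad \Gamma(\theta)=1-\frac{M_*^2}{M^2}. \tag{3}$$

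**Assumption 1.** The noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and it is independent of the reference.

**Assumption 2.** The parameter is *regular*, which means:

- $\theta(1)\ne0$, the zeros are simple, and none has modulus one;
- $M_A\ne2$ for every conjugation-closed $A\subseteq\mathcal U$;
- $\det(\lambda_i^{t_j})_{i,j\le q}\ne0$ for all distinct $\lambda_1,\dots,\lambda_q\in\mathcal U$ and all distinct integers $t_1,\dots,t_q$.

**Remark 1.** Lebesgue-almost every $\theta$ is regular. When $\theta(1)\neq0$, a failure makes one of countably many nonzero polynomials in the zeros vanish. The product of such a polynomial over all permutations of the zeros is a nonzero polynomial in the ratios $\theta(i)/\theta(1)$, so it vanishes on a null set. For $n=2$, regularity means $\theta(1)\neq0$ and $|\theta(2)/\theta(1)|\notin\{1,2\}$.

The next assumption is used only for the results on tracking cost.

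**Assumption 3.** The reference is *white*: it is i.i.d. and bounded, with mean zero and variance $s^2>0$.

Let $\eta=Qu$ be the noise-free output. The noise is almost surely tame, so $y$ is tame exactly when $\eta$ is. If $\theta$ is regular and $\eta$ is tame, the generating function of $u$ is meromorphic in the unit disc, with at most simple poles at the points $1/\lambda$, $\lambda\in\mathcal U$. Hence

$$u(k)=\sum_{\lambda\in\mathcal C}c_\lambda\lambda^k+\text{a tame sequence},\qquad c_\lambda\ne0, \tag{4}$$

for a unique conjugation-closed set $\mathcal C\subseteq\mathcal U$. We call $\mathcal C$ the set of *cancelled zeros*. It may depend on the sample path.

For a given controller, let

$$\bar J(\theta)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E_\theta\big[(y(k)-r(k))^2\big].$$

For a bounded reference, $\bar J(\theta)<\infty$ implies that $y$ is almost surely tame. The local minimax index is

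$$J^*(\theta)=\lim_{\delta\downarrow0}\ \inf_{\text{controllers}}\ \sup_{\|\tilde\theta-\theta\|\le\delta}\bar J(\tilde\theta). \tag{5}$$

**Problem 1.** Determine which sets of zeros can be cancelled, and how far $J^*(\theta)$ exceeds $\sigma^2$.

**Remark 2.** With $\delta=0$, the input $u=Q^{-1}r$ has cost $\sigma^2$. Any excess in (5) is therefore caused by parameter uncertainty.

## 3 Adaptive control algorithm

Fix a regular nominal parameter $\theta$ and a nonempty admissible set $A$, and let $q=|A|$. The true parameter $\tilde\theta$ satisfies $\|\tilde\theta-\theta\|\le\delta$. The controller will make the true plant imitate the reduced plant $Q_A$.

Fix $\alpha>\log_2M_A$ and $\beta\ge0$. A *plan* is a signal $v$, computed causally from the reference, with two properties on every path:

- $|v(k)|\le\bar v$ for a constant $\bar v$;
- every interval of $t$ times contains at least $\alpha t-\beta$ *idle* times, meaning times with $(Q_Av)(k)=0$.

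For example, $v=0$ is a plan with $\alpha=1$. At idle times the intended output is within a constant of the thresholds, and these times are used for learning.

Let $X=\{x\in\mathbb C^A:x_{\bar\lambda}=\overline{x_\lambda}\}$, a real Euclidean space of dimension $q$ with closed unit ball $\mathcal B$. Put $\Lambda=\operatorname{diag}(\lambda)_{\lambda\in A}$ and

$$\ell_t(x)=\sum_{\lambda\in A}Q_{\{\lambda\}}(1/\lambda)\,\lambda^{t-1}x_\lambda .$$

The map $\Lambda$ is expanding and multiplies volume in $X$ by $M_A$. By Assumption 2, any $q$ of the real linear forms $\ell_t$ are independent. Define $b_\lambda$ by

$$\prod_{\lambda\in A}\frac1{1-\lambda z}=\sum_{\lambda\in A}\frac{b_\lambda}{1-\lambda z},\qquad\text{so that}\qquad Q_A=\sum_{\lambda\in A}b_\lambda Q_{\{\lambda\}} .$$

There is a constant $K_0$ such that, for small $\delta$, the closed disc $\mathcal D_\lambda$ with centre $\lambda$ and radius $K_0\delta$ contains the corresponding true zero $\tilde\lambda$. We take $\delta$ small enough that these discs lie outside the closed unit disc.

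The algorithm uses constants $L,\nu,\epsilon,Z$, chosen in Section 4. Round $j\ge0$ consists of the times $jN+t$ with $1\le t\le N$, where $N=n+\nu L$. Put $t_i=n+iL$. For $0\le i<\nu$, block $i$ of a round consists of the offsets $t_i<t\le t_{i+1}$.

**Step 1 (Initial values).** Set $\hat\lambda=\lambda$ for $\lambda\in A$, and set $R_0=R_*:=1+\delta\bar v$. Set $p_\lambda(0)=p_0>0$, where $(|\lambda|-K_0\delta-1)p_0>|b_\lambda|\bar v$ for all $\lambda\in A$.

**Step 2 (Input).** Apply

$$p_\lambda(k)=\hat\lambda p_\lambda(k-1)+b_\lambda v(k),\qquad u(k)=\sum_{\lambda\in A}p_\lambda(k)+d(k). \tag{6}$$

The probing signal $d(k)$ is zero except at the queries in Step 3.

**Step 3 (Queries).** Begin each round with $P=2\mathcal B$. At each idle time $k=jN+t$ in block $i$, make a query if $P\ne\emptyset$. Choose $\tau$ so that the hyperplane $\ell_t=\tau$ halves the volume of $P+\epsilon\Lambda^{-t_i}\mathcal B$. Choose $d(k)$ so that $(Qd)(k)=-R_j\tau$. Then set

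$$P\leftarrow\begin{cases}P\cap\{\ell_t\ge\tau-\epsilon\},&S(k)>0,\\ P\cap\{\ell_t\le\tau+\epsilon\},&S(k)=0.\end{cases}$$

**Step 4 (Test).** Accept the round if the final $P$ is nonempty and lies in the interior of $2\mathcal B$. In that case, let $\hat x$ be its point of least norm and set $R_{j+1}=\max\{R_j/2,R_*\}$. Otherwise set $\hat x=0$ and $R_{j+1}=ZR_j$.

**Step 5 (Estimation).** With $\Pi$ denoting Euclidean projection, set

$$\hat\lambda\leftarrow\Pi_{\mathcal D_\lambda}\left(\hat\lambda-\frac{R_j\lambda^N\hat x_\lambda}{p_\lambda((j+1)N)}\right), \tag{7}$$

and start the next round.

All steps preserve conjugate symmetry, so $u$ is real. The choice of $p_0$ makes each $|p_\lambda(k)|$ at least $p_0$ and exponentially growing on every path. In particular, (7) is well defined.

## 4 Main results

We begin with the converse. Fix a controller and a reference path, so that $u(k)$ is a function of the earlier symbols. For $1\le q<n$, let $\vartheta$ consist of the first $q$ coordinates of $\theta$, and write

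$$\psi(k)=[u(k),\dots,u(k-q+1)]^\top,\qquad \eta(k)=\psi^\top(k)\vartheta+e(k),\qquad G_k=I+\sum_{j=1}^k\psi(j)\psi^\top(j).$$

Once the other coordinates of $\theta$ are fixed, $\psi(k)$ and $e(k)$ are determined by $S(1),\dots,S(k-1)$.

**Proposition 1.** *Let $\theta$ be regular, and suppose that (4) holds with $|\mathcal C|=q\ge1$. Then $\det G_k=O(M_{\mathcal C}^{2k})$. Moreover, for distinct integers $j_1,\dots,j_q\ge0$, the quantity*

$$M_{\mathcal C}^{-k}\,\big|\det[\psi(k-j_1),\dots,\psi(k-j_q)]\big|$$

*converges to a positive limit.*

*Proof.* Let $\Lambda_{\mathcal C}=\operatorname{diag}(\lambda)_{\lambda\in\mathcal C}$. The matrix $\Psi=(c_\lambda\lambda^{-i})_{0\le i<q,\ \lambda\in\mathcal C}$ is invertible. By (4), there is $c>0$ such that

$$\Lambda_{\mathcal C}^{-k}\Psi^{-1}\psi(k-j)=\Lambda_{\mathcal C}^{-j}\mathbf 1+O(e^{-ck})$$

uniformly in $0\le j<k$. Hence $\Lambda_{\mathcal C}^{-k}\Psi^{-1}G_k(\Lambda_{\mathcal C}^{-k}\Psi^{-1})^*$ is bounded, which gives the first claim. The limit in the second claim is $|\det\Psi|\,|\det(\lambda^{-j_i})_{\lambda,i}|$, which is positive by Assumption 2. ∎

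**Proposition 2.** *Let $\mathcal W_k$ be sets of words of length $k$ with $|\mathcal W_k|=O(\mu^k)$, where $\mu\ge1$. For almost every $\theta$, every symbol sequence for which $\eta$ is tame and $M_{\mathcal C}>\mu$ satisfies $(S(1),\dots,S(k))\notin\mathcal W_k$ for all large $k$.*

*Proof.* Fix $q$, the last $n-q$ coordinates of $\theta$, and a rational $c>0$. Let $\mathcal Z_k$ be the set of $\vartheta$ for which some word in $\mathcal W_k$ gives

$$\big|\det[\psi(k),\dots,\psi(k-q+1)]\big|\ge\mu^ke^{(q+1)ck},\qquad \max_{k-q<j\le k}|\eta(j)|\le e^{ck}.$$

Each word contributes a parallelepiped of volume at most $2^q\mu^{-k}e^{-ck}$. Thus $\sum_k\operatorname{vol}\mathcal Z_k<\infty$, and almost every $\vartheta$ lies in only finitely many $\mathcal Z_k$.

Suppose a sequence violates the conclusion. Take $q=|\mathcal C|$ and choose $c$ with $\mu e^{(q+1)c}<M_{\mathcal C}$. By Proposition 1 and tameness, $\vartheta\in\mathcal Z_k$ infinitely often. Fubini's theorem and a countable union over $q$ and $c$ finish the argument. ∎

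Applied to all words, Proposition 2 gives $M_{\mathcal C}\le m+1$. The true bound does not depend on $m$.

**Theorem 1.** *Under Assumption 1, fix any reference process and any controller. For almost every $\theta$, almost surely, either $y$ is not tame or $M_{\mathcal C}<2$. This remains true if the controller knows the entire reference in advance.*

*Proof.* Condition on the reference. Fix $q$, the last $n-q$ coordinates of $\theta$, and rationals $\mu>\mu_1>2$. Choose an integer $l\ge q$ with $2^l(lm+1)^q\le\mu_1^l$.

A *cluster* is a set of times $k_1<\dots<k_q$, with $k_q-k_1<l$, at all of which the symbol is interior. At most $2^l(lm+1)^q$ words of length $l$ have no cluster. Therefore the number of words of length $t$ with no cluster is $O(\mu_1^t)$.

For an integer $K\geq1$, let $E$ be the set of symbol sequences that have infinitely many clusters and satisfy

$$\big|\det[\psi(k_1),\dots,\psi(k_q)]\big|\ge K^{-1}\mu^{k_q-k}(\det G_k)^{1/2} \tag{8}$$

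for every $k\ge K$ and every cluster with $k_1>k$. We claim that $\mathbb P_\vartheta(E)=0$ for almost every $\vartheta$.

Fix $k\ge K$ and the first $k$ symbols. Let $f_k(\vartheta)$ be the probability, under $\vartheta$, that the continuation of this history lies in $E$. On $E$ there is a first time $t>k$ at which $(S(k+1),\dots,S(t))$ contains a cluster. That cluster ends at $t$, and there are $O(\mu_1^{t-k})$ possible such words. Put

$$\chi(x)=\mathbb P(C_1<x+w(1)\le C_m),\qquad\text{so that}\qquad \int_{\mathbb R}\chi=C_m-C_1 .$$

The probability of one word is a product of one-step probabilities. It is therefore at most

$$\prod_{i=1}^q\chi\big(\psi^\top(k_i)\vartheta+e(k_i)\big),$$

where $\psi(k_i)$ and $e(k_i)$ are fixed by the history and the word. The integral of this product over $\vartheta\in\mathbb R^q$ is $(C_m-C_1)^q/|\det[\psi(k_1),\dots,\psi(k_q)]|$. Only words satisfying (8) can lead to $E$. Summing over these words and over $t$, and using $\mu_1<\mu$, gives

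$$\int_{\mathbb R^q}f_k(\vartheta)\,d\vartheta\le K'(\det G_k)^{-1/2}, \tag{9}$$

where $K'>0$ is independent of $k$ and of the history.

Now give $\vartheta$ the prior $N(0,\sigma^2I)$, and let $\mathcal Y_k$ be generated by the *unquantized* outputs $y(1),\dots,y(k)$. Given $\mathcal Y_k$, the parameter $\vartheta$ is Gaussian with covariance $\sigma^2G_k^{-1}$. After standardizing this Gaussian, (9) shows that $\mathbb P(E\mid\mathcal Y_k)$ is the standard Gaussian integral of a function $f$ with

$$0\le f\le1,\qquad \int_{\mathbb R^q}f\le K'\sigma^{-q}.$$

On the centred ball of volume $2K'\sigma^{-q}$, the Lebesgue integral of $1-f$ is at least $K'\sigma^{-q}$, and the Gaussian density is bounded below. Hence there is a constant $c>0$ such that

$$\mathbb P(E\mid\mathcal Y_k)\le1-c\qquad\text{for all }k\ge K.$$

Since $E\in\mathcal Y_\infty$, Lévy's zero-one law gives $\mathbb P(E\mid\mathcal Y_k)\to\mathbf 1_E$ almost surely. Thus $\mathbb P(E)=0$, which proves the claim.

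Consider a tame path with $|\mathcal C|=q$ and $M_{\mathcal C}>\mu$. By Proposition 1, it satisfies (8) for some $K$. By the claim, apart from a null set, it has no cluster after some time $k_0$. For each $k_0$, the words of length $k$ with no cluster after $k_0$ number $O(\mu_1^k)$. Proposition 2 therefore excludes such paths for almost every $\theta$.

Countable unions and Fubini's theorem now give $M_{\mathcal C}\le2$ on tame paths. Regularity excludes equality. ∎

We next analyse the controller of Section 3.

**Lemma 1 (Hoffman [12]).** *For every real matrix $F$ there is a constant $K$ with the following property. Whenever $P=\{x:Fx\le g\}$ is nonempty, $\operatorname{dist}(x,P)\le K\max_i(Fx-g)_i^+$ for all $x$.*

**Proposition 3.** *There are $L$, $\nu$, $\epsilon\in(0,1/8]$ and $K$, depending only on $\theta,A,\alpha,\beta$, with the following property. Let $x\in X$ and $\xi\ge0$. Suppose that each query of a round satisfies $\ell_t(x)\ge\tau-\xi$ when $S(k)>0$, and $\ell_t(x)\le\tau+\xi$ when $S(k)=0$. Then:*

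*i) if $\|x\|\le1$ and $\xi\le\epsilon$, the round is accepted;*

*ii) if the round is accepted, then $\|\Lambda^N(x-\hat x)\|\le1/8+K\xi$.*

*Proof.* Since $\alpha>\log_2M_A$, we can choose $L$ with $M_A^L2^{-(\alpha L-\beta-q)}\le1/4$. Suppose that the final $P$ is nonempty. In block $i$, use the coordinates $\Lambda^{t_i}x$. In these coordinates the queried forms are among $\ell_1,\dots,\ell_L$. Following [10], consider

$$\Phi=\operatorname{vol}(\Lambda^{t_i}P+\epsilon\mathcal B).$$

Put $K_1=1+\max_{t\le L}\|\ell_t\|$. After a query, the new inflated set lies in one half of the old one together with a slab on which the queried form varies by $K_1\epsilon$. Let $W$ be the length of the range of that form on $\Lambda^{t_i}P$ before the query. A convex body has volume at least $1/q$ times the product of its width and its largest cross-section in the same direction. The slab therefore contains at most a fraction $qK_1\epsilon/W$ of the old volume.

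Choose $K_2$ with $1/2+qK_1/K_2\le2^{1/L-1}$, and call a query *narrow* if $W<K_2\epsilon$. No query increases $\Phi$, and a query that is not narrow multiplies it by at most $2^{1/L-1}$. Passing to the coordinates of the next block multiplies $\Phi$ by at most $M_A^L$, because $\mathcal B\subseteq\Lambda^L\mathcal B$.

If a block has fewer than $q$ narrow queries, the total factor is at most $2M_A^L2^{-(\alpha L-\beta-q)}\le1/2$. Otherwise, $q$ independent forms each vary by at most $K_2\epsilon$, so the diameter is $O(\epsilon)$. The values of $\Phi$ at the block boundaries thus satisfy

$$\Phi_{i+1}\le\max\{\Phi_i/2,\ K_3\epsilon^q\},$$

with $K_3$ independent of $\epsilon$ and $\nu$. Also $\Phi_\nu\ge c_q\epsilon^{q-1}\operatorname{diam}(\Lambda^NP)$ for a constant $c_q>0$. Choose $\epsilon\le\min\{1/8,\ c_q/(8K_3)\}$, and then choose $\nu$ with $2^{-\nu}\Phi_0\le K_3\epsilon^q$. At the end of the round,

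$$\operatorname{diam}P\le\operatorname{diam}(\Lambda^NP)\le1/8. \tag{10}$$

In case i), the point $x$ is never removed from $P$. By (10), $P$ lies in the interior of $2\mathcal B$, so the round is accepted.

In case ii), the polyhedron defined by the query constraints meets $2\mathcal B$ but not its boundary. By convexity, this polyhedron equals $P$. The point $x$ violates each constraint by at most $\xi$. Only finitely many constraint matrices can occur, so Lemma 1 gives $\operatorname{dist}(x,P)=O(\xi)$. Together with (10), this proves ii). ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $A$ be nonempty and admissible, $\alpha>\log_2M_A$ and $\beta\ge0$. There are $Z$, $\delta_0>0$ and $K$, depending only on $\theta,A,\alpha,\beta,\sigma,C_1$, with the following property. For every plan, every $\delta\le\delta_0$ and every $\tilde\theta$ with $\|\tilde\theta-\theta\|\le\delta$, the controller of Section 3 satisfies*

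$$\limsup_{k\to\infty}\Big(\mathbb E_{\tilde\theta}\big[(y(k)-(Q_Av)(k))^2\big]\Big)^{1/2}\le K(1+\delta\bar v). \tag{11}$$

*Almost surely, $y$ is tame and $\mathcal C=\{\tilde\lambda:\lambda\in A\}$. Only the threshold $C_1$ is used.*

*Proof.* Let $\tilde Q$ be the true polynomial, and put $\tilde Q_\lambda=\tilde Q/(1-\tilde\lambda z)$. With $\hat\lambda$ the estimate used at time $k$, define

$$x_\lambda(k)=(\hat\lambda-\tilde\lambda)p_\lambda(k-1).$$

By (6),

$$p_\lambda(k)-\tilde\lambda p_\lambda(k-1)=b_\lambda v(k)+x_\lambda(k). \tag{12}$$

The coefficients of $\tilde Q_\lambda-Q_{\{\lambda\}}$ are $O(\delta)$. Hence, for $k\ge n$,

$$y(k)=(Q_Av)(k)+\sum_{\lambda\in A}(\tilde Q_\lambda x_\lambda)(k)+(\tilde Qd)(k)+w(k)+O(\delta\bar v). \tag{13}$$

Here and below, implied constants are deterministic and independent of the plan, of small $\delta$, and of time. Put

$$x_j=x(jN+1),\qquad D_j=\max\{\|x_j\|,R_j\},\qquad \zeta_j=R_*+\max_{k\text{ in round }j}|w(k)|,\qquad E_j=\delta D_j+\zeta_j .$$

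While the estimate is unchanged,

$$x_\lambda(k+1)=\hat\lambda x_\lambda(k)+(\hat\lambda-\tilde\lambda)b_\lambda v(k).$$

Thus $x(jN+t)=\Lambda^{t-1}x_j+O(E_j)$ for $1\le t\le N$. The numbers $\tau$ are bounded, and $d$ vanishes at the first $n$ times of each round, so $d(k)=O(R_j)$ in round $j$. At a query, (13) becomes

$$y(k)-C_1=\ell_t(x_j)-R_j\tau+O(E_j).$$

Proposition 3 therefore applies with $x=x_j/R_j$ and $\xi=O(E_j/R_j)$. Projection onto $\mathcal D_\lambda$ does not increase the distance to $\tilde\lambda$, so (7) gives

$$\|x_{j+1}\|\le\|\Lambda^N(x_j-R_j\hat x)\|+O(E_j).$$

Consequently there is $K_4\ge1$, independent of $Z$, such that:

- (a) in every round, $\|x_{j+1}\|\le K_4(D_j+\zeta_j)$;
- (b) in an accepted round, $\|x_{j+1}\|\le R_j/8+K_4E_j$;
- (c) the round is accepted if $\|x_j\|\le R_j$ and $K_4E_j\le\epsilon R_j$.

Take $Z=4K_4$ and $\delta_0\le\epsilon/(2K_4)$, and choose $\kappa$ with $2^\kappa\ge2Z$. Define

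$$V_j=R_j\max\{1,\ 2\|x_j\|/R_j\}^{\kappa},\qquad\text{so that}\qquad V_j\ge D_j^\kappa R_j^{1-\kappa}\ge D_j .$$

There are three cases.

First, suppose that $\zeta_j>\epsilon D_j/(2K_4)$. Then $\|x_{j+1}\|$ and $R_{j+1}$ are $O(\zeta_j)$. Since $R_{j+1}\ge R_*$ and $\zeta_j\geq R_*$, we get $V_{j+1}=O\big(R_*(\zeta_j/R_*)^\kappa\big)$.

Second, suppose that $\zeta_j\le\epsilon D_j/(2K_4)$ and the round is accepted. Then $K_4E_j\le\epsilon D_j$, and (b) gives $\|x_{j+1}\|\le D_j/4$. Hence

$$V_{j+1}\le\max\big\{R_*,\ \tfrac12D_j^\kappa R_j^{1-\kappa}\big\}\le R_*+\tfrac12V_j .$$

Third, suppose that $\zeta_j\le\epsilon D_j/(2K_4)$ and the round is rejected. Then (c) forces $\|x_j\|>R_j$, and (a) gives $\|x_{j+1}\|\le2K_4\|x_j\|$. Hence

$$V_{j+1}\le ZR_j(\|x_j\|/R_j)^\kappa=Z2^{-\kappa}V_j\le\tfrac12V_j .$$

Since $R_*\ge1$, in all cases

$$V_{j+1}\le\tfrac12V_j+O\Big(R_*\big(1+\max_{k\text{ in round }j}|w(k)|\big)^\kappa\Big).$$

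Gaussian variables have all moments, so Minkowski's inequality gives $\limsup_j(\mathbb EV_j^2)^{1/2}=O(R_*)$. By (13), in round $j\ge1$,

$$|y(k)-(Q_Av)(k)|=O(V_{j-1}+V_j+\zeta_{j-1}+\zeta_j).$$

This proves (11).

Finally, $x$, $d$ and $y$ are bounded in mean square, so they are almost surely tame. Solving (12) shows that $p_\lambda(k)$ equals $c_\lambda\tilde\lambda^k$ plus a tame sequence. Since $|p_\lambda(k)|$ grows exponentially, $c_\lambda\ne0$. By (6), the cancelled set is as stated. ∎

Letting $\delta\downarrow0$ in (11) shows that every plan satisfies

$$\sqrt{J^*(\theta)}\le\Big(\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\big[((Q_Av)(k)-r(k))^2\big]\Big)^{1/2}+K, \tag{14}$$

where $K$ does not depend on the amplitude of the reference.

We now find the cost of the zeros that remain. For a conjugation-closed $A\subseteq\mathcal U$, define

$$H_A(z)=\prod_{\lambda\in\mathcal U\setminus A}\frac{1-\lambda z}{\bar\lambda-z},\qquad h_A=H_A(0),\qquad F_A=\frac{h_AH_A}{Q_A}.$$

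These filters have real coefficients and are analytic near the closed unit disc. Also $|H_A|=1$ on the unit circle and $h_A^2=M_A^2/M^2$. It follows that

$$\|1-Q_AF_A\|_2^2=1-M_A^2/M^2. \tag{15}$$

**Lemma 2 ([13], Lemma 2).** *Let $\xi(k)$ be a martingale difference sequence with bounded conditional variances, and let $f(k)$ be predictable. Then, almost surely,*

$$\sum_{k\le T}f(k)\xi(k)=o\Big(\sum_{k\le T}f^2(k)\Big)+O(1).$$

By summation by parts, Lemma 2 implies that $\langle f,\xi\rangle_\rho\to0$ along every sequence $\rho\uparrow1$ on which $\|f\|_\rho$ is bounded. The next proposition is a pathwise form of the all-pass argument behind [4, 5].

**Proposition 4.** *Under Assumptions 1–3, for every controller, almost surely on the event that $y$ is tame,*

$$\liminf_{\rho\uparrow1}\|y-r\|_\rho^2\ge\sigma^2+s^2\big(1-M_{\mathcal C}^2/M^2\big).$$

*Proof.* Fix a conjugation-closed set $A\subseteq\mathcal U$, and put $g=(Q/H_A)u$. The filter $Q/H_A$ is a polynomial, and $\eta=H_Ag$. On the event $\mathcal C=A$, the sequence $g$ is tame by (4). We work on this event.

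Take a sequence $\rho\uparrow1$ along which $\|y-r\|_\rho$ is bounded. If there is none, the claim is trivial. The strong law gives $\|r\|_\rho^2\to s^2$ and $\|w\|_\rho^2\to\sigma^2$, so $\|\eta\|_\rho$ is bounded. Since $|H_A|\to1$ uniformly on $|z|=\rho$, Parseval's identity gives $\|g\|_\rho=\|\eta\|_\rho+o(1)$.

The value $\eta(k)-h_Ag(k)$ depends only on the noise and the reference before time $k$. Lemma 2 therefore gives

$$\langle\eta,r\rangle_\rho=h_A\langle g,r\rangle_\rho+o(1)\le|h_A|\,s\,\|\eta\|_\rho+o(1).$$

It also gives $\langle\eta-r,w\rangle_\rho\to0$. Thus

$$\|y-r\|_\rho^2\ge\sigma^2+s^2+\|\eta\|_\rho^2-2|h_A|\,s\,\|\eta\|_\rho-o(1)\ge\sigma^2+s^2(1-h_A^2)-o(1).$$

There are only finitely many sets $A$, so the proposition follows. ∎

If $y$ is not tame, then $\|y-r\|_\rho=\infty$ for $\rho$ near 1. By Fatou's lemma and the comparison of Abel and Cesàro means,

$$\bar J(\theta)\ge\mathbb E_\theta\Big[\liminf_{\rho\uparrow1}\|y-r\|_\rho^2\Big]. \tag{16}$$

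**Theorem 3.** *Under Assumptions 1–3, the following hold.*

*i) $J^*(\theta)\ge\sigma^2+\Gamma(\theta)s^2$.*

*ii) If no nonempty set is admissible, then $J^*(\theta)=\sigma^2+(1-M^{-2})s^2$.*

*iii) For every fixed sensor and noise variance,*

$$\inf_{\text{white references}}\frac{J^*(\theta)}{s^2}=1-\frac{M_*^2}{M^2}.$$

*Proof.* i) By Theorem 1, Proposition 4 and (16), every controller satisfies $\bar J(\tilde\theta)\ge\sigma^2+\Gamma(\tilde\theta)s^2$ for almost every $\tilde\theta$. The function $\Gamma$ is continuous at regular parameters, so the bound passes to (5).

ii) Use $u=F_\emptyset r$. Its cost at $\tilde\theta$ is $\sigma^2+s^2\|1-\tilde QF_\emptyset\|_2^2$, which is continuous in $\tilde\theta$. Now apply (15) and part i).

iii) The lower bound follows from i). If $M_*=1$, let $s\to\infty$ in ii). Otherwise let $A$ attain $M_*$, and fix $c>0$. Truncate $F_A$ to a polynomial $F$ such that $G=Q_AF$ satisfies $\|1-G\|_2\le\sqrt\Gamma+c$. Take an integer $l>\deg G$, and then an integer $T$ with $1-l/T>\log_2M_A$.

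Let $r(k)$ equal $a$ or $-a$ with probability $p/2$ each, and zero otherwise. Then $s^2=pa^2$. Set $r_0(k)=r(k)$ if the previous $T-1$ reference values vanish, and $r_0(k)=0$ otherwise.

Nonzero values of $r_0$ are at least $T$ apart, and each affects $Gr_0$ at no more than $l$ times. Therefore $v=Fr_0$ is a plan with $\alpha=1-l/T$ and $\beta=2l$. Also $\mathbb E(r(k)-r_0(k))^2\le Tps^2$. By (14),

$$\frac{\sqrt{J^*(\theta)}}{s}\le\sqrt\Gamma+c+\|G\|_1\sqrt{Tp}+\frac Ks .$$

Let $a\to\infty$, then $p\downarrow0$, and then $c\downarrow0$. ∎

**Remark 3.** Suppose that the controller may shift all thresholds by a common offset at each time. Theorem 1 is unchanged, because translating $\chi$ does not change its integral. In Theorem 2, the offset $(Q_Av)(k)$ makes every time available for a query. Taking $v=F_Ar$ with $M_A=M_*$ then gives $\sqrt{J^*(\theta)}=\sqrt{\Gamma(\theta)}\,s+O(1)$, uniformly over all white references.

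With fixed thresholds, idle times cost tracking accuracy. The last theorem determines the order of this cost for uniform references.

**Theorem 4.** *Under Assumptions 1 and 2, suppose that $1<M<2$. Let the reference be i.i.d. uniform on $[-a,a]$, so that $s^2=a^2/3$. Then*

$$\frac{J^*(\theta)}{s^2}\ge\frac{(\log_2M)^3}{80m^2}\quad\text{for every }a>0,\qquad\qquad \limsup_{a\to\infty}\frac{J^*(\theta)}{s^2}\le(\log_2M)^3 .$$

*Proof.* For the upper bound, take $A=\mathcal U$ and $\log_2M<\alpha<\alpha'<1$. Divide time into periods of length $T$. In each period, set $r_0(k)=r(k)$ at the times with $|r(k)|>\alpha'a$, until $\lfloor(1-\alpha)T\rfloor$ such times have been used. Set $r_0(k)=0$ at all other times.

The filter $1/Q_{\mathcal U}$ is causal and stable, so $v=Q_{\mathcal U}^{-1}r_0$ is a plan with $\beta=2T$. Moreover,

$$\mathbb E(r(k)-r_0(k))^2\le\alpha'^3s^2+3s^2\,\mathbb P\big(\operatorname{Bin}(T,1-\alpha')>(1-\alpha)T\big).$$

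Apply (14). Let $a\to\infty$, then $T\to\infty$, and then $\alpha'\downarrow\log_2M$.

For the lower bound, let $\Delta(x,p)$ be the distance from $x$ to the cell $(C_p,C_{p+1}]$. Then $|y(k)-r(k)|\ge\Delta(r(k),S(k))$. For $\gamma>0$, put

$$\Xi(x)=\sum_{p=0}^me^{-\gamma\Delta^2(x,p)}=1+\sum_{p=1}^me^{-\gamma(x-C_p)^2}.$$

We have $\mathbb E\ln\Xi(r(1))\le\frac m{2a}\sqrt{\pi/\gamma}$. Choose $\gamma$ so that this bound equals $\frac15\ln M$. Given the reference, let $\mathcal W_k$ be the set of words with

$$\sum_{j=1}^k\Delta^2(r(j),S(j))\le\frac{k\ln M}{4\gamma}.$$

By the strong law, for almost every reference path,

$$|\mathcal W_k|\le M^{k/4}\prod_{j=1}^k\Xi(r(j))=O(M^{k/2}).$$

Fix a controller. For almost every $\tilde\theta$ near $\theta$, almost every tame path falls into one of two cases.

If $M_{\mathcal C}>\sqrt M$, Proposition 2 with $\mu=\sqrt M$ gives

$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^k(y(j)-r(j))^2\ge\frac{\ln M}{4\gamma}=\frac{3s^2(\ln M)^3}{25\pi m^2}\ge\frac{s^2(\log_2M)^3}{80m^2}.$$

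The same bound then holds for the Abel means.

If $M_{\mathcal C}\le\sqrt M$, Proposition 4 gives the lower bound $s^2(1-M/\tilde M^2)$, where $\tilde M$ is the value of $M$ at $\tilde\theta$. As $\tilde\theta\to\theta$, this tends to $s^2(1-1/M)\ge\frac12s^2\log_2M$, which strictly exceeds the claimed bound.

Inequality (16) and definition (5) now give the result. ∎

## 5 Examples

The values in this section are evaluations of the theorems, not simulations.

**Example 1.** Take the sensor and noise used in [2], namely thresholds $-2,0,2$ and $\sigma=1$. Let $\theta=[4,\theta(2)]^\top$, so that the only zero has modulus $|\theta(2)|/4$. The table lists relative errors for large references.

| $\theta(2)$ | $M$ | Bounded inputs, $1-M^{-2}$ | Uniform reference | Infimum over white references |
|---|---|---|---|---|
| 5 | 1.25 | 0.360 | at most 0.034 | 0 |
| 7 | 1.75 | 0.673 | at most 0.527 | 0 |
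| 9 | 2.25 | 0.802 | 0.802 | 0.802 |

The last column jumps from $0$ to $3/4$ as $|\theta(2)/\theta(1)|$ crosses 2. Beyond that point, every white reference has

$$J^*(\theta)=\sigma^2+s^2\left(1-\frac{\theta^2(1)}{\theta^2(2)}\right),$$

and no finite number of additional thresholds lowers this cost.

**Example 2.** Let $n=4$, with zeros $1.3$, $1.5$ and $1.8$. This parameter is regular, since generalized Vandermonde matrices with distinct positive nodes are nonsingular. The best admissible set is $\{1.3,1.5\}$, with product $1.95$. Thus $\Gamma=1-1.8^{-2}\approx0.691$, compared with $0.919$ for bounded inputs.

If the zero $1.3$ is moved to $1.4$, that pair is no longer admissible. The best set becomes $\{1.8\}$, and $\Gamma=1-2.1^{-2}\approx0.773$.

## 6 Conclusion

For generic regression systems with Gaussian noise, a fixed finite quantizer permits local adaptive cancellation of exactly those conjugation-closed sets of unstable zeros whose moduli have product less than 2. For white references without preview, the best reference-independent bound on the relative error is therefore given by a subset-product problem. For large uniform references and $1<M<2$, the relative error is cubic in $\log M$.

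Two questions remain open: i) the exact value of $J^*$ for a given reference when a nonempty admissible set exists, including the constant in the cubic law; ii) the cancellation threshold for non-Gaussian noise, to which the posterior argument in Theorem 1 does not directly apply.
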